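# Distortion of Iterated RLHF: The Loss Does Not Compound When the Reference Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning from Human Feedback (RLHF) is often run in rounds, each collecting preferences on samples from the model that the previous round produced. With heterogeneous users, every round can lose average utility. Oko et al. (2026) bounded the multiplicative loss, or *distortion*, of one on-policy round by $O(\beta)$ with reward clipping and $O(\beta^2)$ without it, where $\beta$ is the Bradley–Terry temperature. We ask whether these losses multiply over rounds, and find that the worst case depends on the reference policy. If each round is regularized toward the current policy, the last iterate has distortion $O(\beta)$ with respect to the base model. This order is optimal. It holds without clipping, for any number of rounds and any KL coefficients, even though the iterates need not converge. If every round is instead confined to one KL ball around the base model, the worst-case distortion is $\Theta(\beta^2/\log\beta)$, and it is reached already in the second round.

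## 1 Introduction

RLHF fits one Bradley–Terry (BT) reward to comparisons made by many users, and then optimizes it near a reference policy. Gölz et al. (2025) evaluate this procedure by its distortion: the best average utility available within the KL budget, divided by the average utility obtained. They show that distortion $\Omega(\beta)$ is unavoidable and that RLHF can suffer $e^{\Omega(\beta)}$. Oko et al. (2026) trace the large values to mismatch between the sampling distribution and the reference policy. They recommend collecting data on-policy.

Their guarantee covers one round, whereas on-policy collection is normally repeated (Touvron et al., 2023; Xiong et al., 2024). Known results say little about the final model. Chaining the one-round bound allows the average utility to shrink by a factor $\beta^{\Theta(T)}$ in $T$ rounds. Later rounds are also off-policy for the base model, with a mismatch that is not bounded in terms of $\beta$. Equilibrium guarantees do not apply either, because the iterates can oscillate (Chen et al., 2026). This leads to the following questions:

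> *Does the distortion of on-policy RLHF accumulate over rounds? Does it matter whether the reference policy is refreshed along with the data?*

**Table 1.** Distortion of the last iterate, in the worst case over instances and rounds. None of our bounds uses clipping.

| | Procedure | Distortion |
|---|---|---|
| Oko et al. | One round, clipped BT reward | $O(\beta)$ |
| | One round, BT reward | $O(\beta^2)$ |
| This paper | Moving reference, win-rate reward | $\le\beta\coth(\beta/2)$ (Thm. 3.1) |
| | Moving reference, BT reward | $\Theta(\beta)$ (Thm. 4.1, Prop. 5.2) |
| | Fixed reference, BT reward | $\Theta(\beta^2/\log\beta)$ (Thms. 4.6, 5.1) |

### 1.1 Our Contributions

- Section 3 treats the simpler loop whose reward is the win rate against the current policy. Every iterate has distortion at most twice the minimax optimum.
- Section 4 proves the main result, an $O(\beta)$ bound for every iterate of RLHF with a moving reference. The reward can overstate an alternative's utility by a factor of order $\beta/\log\beta$ in a single round. We show that such overstatements cannot add up. The key tool is a version of the non-expansiveness lemma of Oko et al. that holds for most users.
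- Sections 4.2 and 5 determine the distortion with a fixed reference up to constants. On a five-alternative instance, the loop has distortion $\Omega(\beta^2/\log\beta)$ in rounds $2,5,8,\dots$. Refreshing the data alone can therefore be much worse than stopping after one round.

### 1.2 Related Work

**Distortion under Bradley–Terry preferences.** Gölz et al. (2025) show that the minimax distortion is $\frac\beta2\coth\frac\beta2$ and that Nash learning attains it. Alipour and Goyal (2026) bound the distortion of the Borda rule by $\beta\coth\frac\beta2$. Brodkey et al. (2026) obtain groupwise guarantees for the average iterate of a purpose-built online algorithm. The closest work is Oko et al. (2026). We take from it the normalization of the reward, the idea of comparing rewards with a capped utility, and the idea of sorting a user's utilities to prove non-expansiveness.

**Dynamics of iterative alignment.** Refreshing the reference is an established practice (Gorbatovski et al., 2024). Kim et al. (2026) prove convergence of on-policy preference learning when one reward generates the data. Gauthier et al. (2026) study a collapse caused by feedback between the policy and the retrained reward model. Chen et al. (2026) study a family of dynamics that includes our moving-reference loops and exhibit oscillation, as is familiar for multiplicative weights (Bailey and Piliouras, 2018). To our knowledge, the distortion of the last iterate of these dynamics has not been bounded before.

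## 2 Problem Setting

We use the model of Gölz et al. (2025) and Oko et al. (2026). The set $A$ of alternatives is finite. A user has a utility vector $u\in[0,1]^A$ drawn from $\mathcal D$, and the average utility $U(x)=\mathbb E\,u(x)$ is not identically zero. For $\beta\ge1$, write $v=\beta u$ and $V=\beta U$. Functions on $A$ are extended to distributions by averaging in each argument, so $U(\pi)=\mathbb E_{x\sim\pi}U(x)$. The symbol $\lesssim$ hides absolute constants.

**Generation of preference data.** Two alternatives are drawn independently from a full-support distribution $\mu$ and shown to a fresh user. With $\sigma(s)=1/(1+e^{-s})$, the probability that $x$ beats $y$ is $p(x,y)=\mathbb E\,\sigma(v(x)-v(y))$. Since $v\ge0$ and $\sigma$ is convex on $(-\infty,0]$,
$$p(y,x)\ \ge\ \sigma(-V(x))\ \ge\ \tfrac12e^{-V(x)}.\tag{1}$$

**Reward estimation.** The reward $r=r^\mu$ is the population maximum likelihood fit of a single BT model. It is determined up to a shift by its first-order condition (Siththaranjan et al., 2023; Oko et al., 2026):
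$$\mathbb E_{y\sim\mu}\,\sigma(r(x)-r(y))=p(x,\mu)\qquad\text{for all }x\in A.\tag{2}$$
The shift does not affect any policy. Following Oko et al., we fix it by
$$\mathbb E_{y\sim\mu}\,\sigma(-r(y))=\mathbb E_{u,\,y\sim\mu}\,\sigma(-v(y)).\tag{3}$$
For the fixed reference, we also use their non-expansiveness lemma (their Lemma B.1), which states that $\max r-\min r\le\beta$.

**Iterated policy optimization.** Start from a full-support base model $\pi_0$. Each round fits $r_t=r^{\pi_t}$ to new data from the current policy. We consider two updates.

**(i) Moving reference.** For step sizes $\eta_t\in[0,\infty)$,
$$\pi_{t+1}(x)=\pi_t(x)e^{\eta_tr_t(x)}/Z_t,\qquad Z_t=\mathbb E_{\pi_t}e^{\eta_tr_t}.\tag{4}$$
This is RLHF, or equivalently direct preference optimization, with reference $\pi_t$ and KL coefficient $1/\eta_t$. The step sizes may depend on the instance and the history, so (4) also covers binding per-round KL budgets. We write $\Lambda=\sum_{t<T}\eta_t$.

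**(ii) Fixed reference.** For a budget $\tau>0$, the policy $\pi_{t+1}$ maximizes $r_t(\pi)$ subject to $\mathrm{KL}(\pi\|\pi_0)\le\tau$. The loop continues as long as the sampling policy has full support.

**Distortion.** In both cases, the benchmark is a KL ball around the base model:
$$\mathsf{Dist}(\pi_T)=\frac{\max\{U(q):\mathrm{KL}(q\|\pi_0)\le\tau\}}{U(\pi_T)}.$$
With a moving reference, $\tau=\mathrm{KL}(\pi_T\|\pi_0)$ is the budget that the final policy has used. For one round with a binding budget, this is the definition of Oko et al.

## 3 Warm-up: Win-Rate Rewards

First replace $r_t$ in (4) by the win rate $p(\cdot,\pi_t)$. This is the idealized update of self-play preference optimization (Wu et al., 2024).

**Theorem 3.1.** *With win-rate rewards and a moving reference, for all $T$ and all step sizes,*
$$\mathsf{Dist}(\pi_T)\le\beta\coth(\beta/2).$$

One step of unbounded size recovers the Borda bound of Alipour and Goyal (2026). Gölz et al. (2025, Theorem 5) show that Borda has distortion at least $(1-o(1))\beta$, so the leading constant cannot be improved.

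### 3.1 Saturated Utility

The effective utility of Oko et al. depends on $\mu$, which now changes every round. We use a substitute that does not. Let $\psi(s)=2\sigma(s)-1=\tanh(s/2)$, and define the *saturated utility* $W$ and the *score* $G$ by
$$W(x)=\mathbb E\,\psi(v(x)),\qquad G(x,\mu)=2p(x,\mu)-1+W(\mu).$$
We have $0\le W\le1$, and concavity of $\psi$ on $[0,\beta]$ gives
$$\psi(\beta)\,U\ \le\ W\ \le\ V/2.\tag{5}$$

**Lemma 3.2.** *We have $G(\mu,\mu)=W(\mu)$, and*
$$\max\{0,\,W(x)-W(\mu)\}\ \le\ G(x,\mu)\ \le\ \min\{2W(x),\,V(x)/2\}.$$

*Proof.* The identity follows from $p(\mu,\mu)=\frac12$. For $s,s'\ge0$, the addition formula for $\tanh$ gives
$$k(s,s'):=\psi(s-s')+\psi(s')=\frac{\psi(s)(1-\psi(s')^2)}{1-\psi(s)\psi(s')}.$$
Together with $k(0,s')=0$ and $\psi'\le\frac12$, this yields
$$\psi(s)(1-\psi(s'))\ \le\ k(s,s')\ \le\ \min\{2\psi(s),\,s/2\}.\tag{6}$$
The left side is at least $\max\{0,\psi(s)-\psi(s')\}$. Now average, using $G(x,\mu)=\mathbb E_{u,\,y\sim\mu}\,k(v(x),v(y))$. ∎

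### 3.2 Proof of Theorem 3.1

We use the Gibbs variational inequality
$$f(q)\le\mathrm{KL}(q\|\pi_0)+\log\mathbb E_{\pi_0}e^f,\qquad\text{with equality when }q\propto\pi_0e^f.\tag{7}$$
The case $\Lambda=0$ is trivial. Otherwise let $\bar\pi=\Lambda^{-1}\sum_{t<T}\eta_t\pi_t$, so that $\pi_T=\pi_0e^{\Lambda p(\cdot,\bar\pi)}/\prod_tZ_t$.

Jensen's inequality gives $\log Z_t\ge\eta_t/2$. The equality case of (7) then gives $p(\pi_T,\bar\pi)\ge\frac12$. This is the known nonnegativity of the regret of exponential weights (Gofer and Mansour, 2016). For every $q$ in the benchmark ball, (7) also gives $p(\pi_T,\bar\pi)\ge p(q,\bar\pi)$.

A Borda winner has the same two properties, and the proofs for Borda cited above start from them. Here, by (5) and Lemma 3.2,
$$\psi(\beta)U(q)\le W(q)\le G(q,\bar\pi)+G(\bar\pi,\bar\pi)\le2G(\pi_T,\bar\pi)\le\beta U(\pi_T).\qquad∎$$

## 4 Bradley–Terry Rewards

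We now return to RLHF itself. The reward $r^\mu$ is nonlinear in $\mu$, so the rounds can no longer be merged into one.

**Theorem 4.1.** *There is an absolute constant $C_1$ such that, for every instance, every $T$, and all step sizes, the moving-reference loop (4) satisfies*
$$\mathsf{Dist}(\pi_T)\le C_1\beta.$$
*Moreover, for every policy $q$,*
$$U(q)\ \le\ 160\,\beta\,U(\pi_T)+\frac{5\,\mathrm{KL}(q\|\pi_0)}{1+\Lambda}.\tag{8}$$

**Losses do not compound.** Restart the loop at round $t$ and take $q=\pi_t$ in (8). This gives $U(\pi_T)\ge\max_{t\le T}U(\pi_t)/(160\beta)$.

**Long training approximates the unconstrained optimum.** Let $x^*$ maximize $U$. Once $\Lambda\ge10\log(1/\pi_0(x^*))/U(x^*)$, every later iterate has average utility at least $U(x^*)/(320\beta)$. No averaging of checkpoints is needed.

**Clipping is not needed.** At $T=1$, the theorem lowers the unclipped bound of Oko et al. (2026, Theorem 4.4) from $O(\beta^2)$ to $O(\beta)$. Most of the work lies in making the bound uniform in $T$.

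### 4.1 Proof Overview of Theorem 4.1

Full proofs are in Appendices A and B. Write $W_t=W(\pi_t)$, $R=\sum_{t<T}\eta_tr_t$, and $Z=\prod_{t<T}Z_t$, so that $\pi_T=\pi_0e^R/Z$. We first compare the reward with the score.

**Lemma 4.2.** *The reward $r=r^\mu$ is nonnegative, $r(x)$ is an increasing function of $G(x,\mu)$, and*
$$(1-W(\mu))\,\psi(r(x))\ \le\ G(x,\mu)\ \le\ r(x)/2.$$

The normalizer $Z$ can be estimated from both ends of the trajectory. Useful intermediate policies force it to be large. A poor final policy forces it to be small, because $1/Z=\mathbb E_{\pi_T}e^{-R}$. Comparing the two estimates gives the following.

**Lemma 4.3.** *For every $q$,*
$$W(q)\le144\,W_T+\frac{2\,\mathrm{KL}(q\|\pi_0)}{1+\Lambda}.$$
*If $W_T\le1/144$, then $W_t\le\frac12$ for all $t<T$, and $\log Z\le(1+\Lambda)/8$.*

This proves (8). To bound the distortion, we must also show that the loop does not spend its KL budget on poor alternatives. A bound $r_t(x)\lesssim V(x)$ would suffice, but it is false: Section 5.1 has an alternative with $r(x)\approx\beta$ and $V(x)=O(\log\beta)$. We instead look at the average reward of the alternatives that beat $x$,
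$$\rho(x)=\frac{\sum_y\mu(y)\,p(y,x)\,r(y)}{p(\mu,x)}.$$

**Lemma 4.4.** *With $C_0=2\cdot10^5$, every $\mu$ and $x$ satisfy $r(x)\le C_0(1+V(x))+32\rho(x)$.*

So whenever $x$ is overrated, the alternatives that beat it are also rated highly. The update moves mass to them, which multiplies the probability that $x$ loses to the current policy. By (1), this probability stays in $[\frac12e^{-V(x)},1]$. The total overrating of $x$ is therefore bounded.

**Lemma 4.5.** *If $W_T\le1/144$, then $R(x)\le5(C_0+32)(1+\Lambda)V(x)$ for every $x$.*

In that case $\mathrm{KL}(\pi_T\|\pi_0)\lesssim(1+\Lambda)\beta U(\pi_T)$, and (8) completes the proof.

Lemma 4.4 rests on Lemma B.1 below. The non-expansiveness lemma of Oko et al. says that a reward gap $D$ requires *some* user with $\max v\ge D$. Lemma B.1 says that if the alternatives above the gap rarely lose to the others, then *most* users give *most* of them a value $v$ of order at least $D$.

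### 4.2 Keeping the Reference Fixed

With a fixed reference, each round discards the previous update. The argument for Lemma 4.5 is then unavailable, and we can only bound the overrating within one round.

**Theorem 4.6.** *For all $\beta$ above an absolute constant, every iterate of the fixed-reference loop satisfies $\mathsf{Dist}(\pi_T)\lesssim\beta^2/\log\beta$, for $T\ge1$.*

The proof is in Appendix A.4.

## 5 Lower Bounds

### 5.1 Lower Bound for a Fixed Reference

**Theorem 5.1.** *For all $\beta$ above an absolute constant, there are an instance with five alternatives, a base model $\pi_0$, and a budget $\tau$ such that the fixed-reference loop satisfies*
$$\mathsf{Dist}(\pi_T)\gtrsim\beta^2/\log\beta\qquad\text{for every }T\equiv2\pmod3.$$

*Proof overview.* The base model almost always outputs a worthless alternative. The first round moves mass $1/\beta$ to an excellent alternative that is expensive in KL. A cheaper *decoy* has utility $O(\log\beta/\beta)$ for most users, but ties with the excellent alternative for a $1/\beta$ fraction of them.

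Once the excellent alternative appears in the data, these rare ties outweigh the decoy's even rarer losses to the worthless one. The decoy's reward jumps from $O(\log\beta)$ to nearly $\beta$, and the second round spends its whole budget on it. The average utility becomes $O(\log\beta/\beta^2)$, while $\Omega(1)$ is feasible. A further alternative restarts the cycle. Appendix C gives the proof.

### 5.2 Lower Bound for a Moving Reference

The population of Gölz et al. (2025, Theorem 3) shows that Theorem 4.1 has the right order.

**Proposition 5.2.** *For every $T\ge1$, the worst-case distortion of the moving-reference loop is at least $\frac\beta2\coth\frac\beta2$.*

*Proof.* Let $\pi_0$ be uniform on two alternatives. Let $u=(1,0)$ with probability $\alpha$ and $u=(0,\varepsilon)$ otherwise, where $\alpha/(1-\alpha)$ is slightly below $\psi(\beta\varepsilon)/\psi(\beta)$. By (2), every round has $\sigma(r_t(2)-r_t(1))=p(2,1)>\frac12$. Hence $\pi_T$ concentrates on alternative 2 as $\Lambda\to\infty$. Its mirror image lies in the benchmark ball, so the distortion tends to at least $\alpha/((1-\alpha)\varepsilon)$. This can be made arbitrarily close to $\beta/(2\psi(\beta))$. ∎

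## 6 Discussion and Practical Implications

The case for on-policy data extends to any number of rounds, provided that the reference moves with the sampler. The iterates may oscillate, but the oscillation costs only a constant factor beyond the unavoidable distortion. A fixed reference looks like the more cautious choice, yet its worst case is larger by a factor of order $\beta/\log\beta$.

Our results assume one prompt, population data, and exact optimization. The constant $C_1$ is large (the proof gives $C_1<10^7$), and Theorem 5.1 uses a large KL budget. Two questions remain open.

- **How stale can the data be?** Our proof needs the sampler and the reference to coincide in every round. It does not cover replay buffers or delayed labels.
- **How quickly must the reference move?** Chen et al. (2026) interpolate geometrically between $\pi_0$ and $\pi_t$. We do not know where along this interpolation linear distortion is lost.

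## References

- Alipour, H. and Goyal, M. Utilitarian distortion under probabilistic voting. arXiv:2602.11152, 2026.
- Bailey, J. P. and Piliouras, G. Multiplicative weights update in zero-sum games. *EC*, 2018.
- Brodkey, J., Tamez, R., and Roth, A. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.
- Chen, Y., He, Y., Jordan, M. I., and Yao, F. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.
- Gauthier, E., Bach, F., and Jordan, M. I. Explaining and preventing alignment collapse in iterative RLHF. arXiv:2605.04266, 2026.
- Gofer, E. and Mansour, Y. Lower bounds on individual sequence regret. *Machine Learning*, 103, 2016.
- Gölz, P., Haghtalab, N., and Yang, K. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
- Gorbatovski, A. et al. Learn your reference model for real good alignment. arXiv:2404.09656, 2024.
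- Kim, J., Yun, J., Lee, J. D., and Jun, K.-S. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
- Oko, K., Ulichney, A., Haghtalab, N., and Bao, H. Distortion of AI alignment revisited: RLHF is a decent utilitarian aligner. *ICML*, 2026. arXiv:2609.12651.
- Riesz, F. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.*, 7, 1932.
- Siththaranjan, A., Laidlaw, C., and Hadfield-Menell, D. Distributional preference learning: Understanding and accounting for hidden context in RLHF. arXiv:2312.08358, 2023.
- Touvron, H. et al. Llama 2: Open foundation and fine-tuned chat models. arXiv:2307.09288, 2023.
- Wu, Y. et al. Self-play preference optimization for language model alignment. arXiv:2405.00675, 2024.
- Xiong, W. et al. Iterative preference learning from human feedback: Bridging theory and practice for RLHF under KL-constraint. *ICML*, 2024.

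## A Proof of Upper Bounds

This appendix uses Lemmas 4.4 and B.2. Both concern a single reward fit and are proved in Appendix B.

### A.1 Proof of Lemma 4.2

The normalization (3) says that $\mathbb E_\mu\psi(r)=W(\mu)$. Hence (2) becomes
$$\mathbb E_{y\sim\mu}\big[\psi(r(x)-r(y))+\psi(r(y))\big]=G(x,\mu).\tag{9}$$
The map $h\mapsto\mathbb E_{y\sim\mu}[\psi(h-r(y))+\psi(r(y))]$ is strictly increasing and vanishes at $0$. Since $G\ge0$, the first two claims follow. Applying (6) to (9) gives the inequalities. ∎

### A.2 Proof of Lemma 4.3

**Lower bound on $Z$.** Lemmas 3.2 and 4.2 give $r_t(q)\ge2W(q)-2W_t$. With Jensen's inequality, they also give $\log Z_t\ge\eta_tr_t(\pi_t)\ge2\eta_tW_t$. Summing over rounds and using (7),
$$2\Lambda W(q)\le R(q)+\log Z\le\mathrm{KL}(q\|\pi_0)+2\log Z.\tag{10}$$

**Upper bound on $Z$.** Suppose for now that $W_t\le\frac12$ for all $t<T$. Call $x$ *weak* if $W(x)\le\frac18$. For weak $x$, the same two lemmas give $\psi(r_t(x))\le4W(x)\le\frac12$. The inverse of $\psi$ is convex on $[0,1)$ and equals $\log3$ at $\frac12$. Thus $r_t(x)\le8(\log3)W(x)$, and
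$$R(x)\le9\Lambda W(x)\qquad\text{for weak }x.\tag{11}$$
Suppose also that $W_T\le\frac1{16}$. By Markov's inequality, the weak alternatives have $\pi_T$-mass $\alpha\ge1-8W_T\ge\frac12$. Jensen's inequality on this set gives
$$1/Z=\mathbb E_{\pi_T}e^{-R}\ge\alpha\exp(-9\Lambda W_T/\alpha).$$
Since $-\log\alpha\le2(1-\alpha)\le16W_T$, we obtain
$$\log Z\le18(1+\Lambda)W_T.\tag{12}$$
If $\Lambda\ge1$, then (10) with $q=\pi_0$ gives $W_0\le36W_T$. If $\Lambda<1$, then $Z\le e^{36/16}<10$. As $R\ge0$ implies $\pi_0\le Z\pi_T$, we get $W_0\le10W_T$. The bound $W_0\le36W_T$ is trivial when $W_T>\frac1{16}$. We have shown that
$$W_t\le\tfrac12\text{ for all }t<T\quad\Longrightarrow\quad W_0\le36W_T.\tag{13}$$
Every segment of the trajectory is itself a run of (4), so (13) applies to segments too.

**Removing the assumption.** The ratio $\pi_{t+1}/\pi_t$ is a nondecreasing function of $G(\cdot,\pi_t)$. Chebyshev's association inequality and Lemma 3.2 give
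$$2W_{t+1}\ge G(\pi_{t+1},\pi_t)\ge G(\pi_t,\pi_t)=W_t.$$
If some $t<T$ has $W_t>\frac12$, take the last such $t$. Then $W_{t+1}>\frac14$, and (13) on the segment from $t+1$ to $T$ gives $W_T>1/144$. So $W_T\le1/144$ implies $W_t\le\frac12$ for all $t<T$. In that case (12) gives $\log Z\le(1+\Lambda)/8$.

**Conclusion.** The bound on $W(q)$ is trivial if $W_T>1/144$. Otherwise, (7), (13), and $e^W\le1+2W$ give
$$W(q)\le\mathrm{KL}(q\|\pi_0)+2W_0\le\mathrm{KL}(q\|\pi_0)+72W_T.$$
Adding (10) and using (12),
$$(1+2\Lambda)W(q)\le2\,\mathrm{KL}(q\|\pi_0)+108(1+\Lambda)W_T.\qquad∎$$

### A.3 Proofs of Lemma 4.5 and Theorem 4.1

*Proof of Lemma 4.5.* For weak $x$, the claim follows from (11) and (5). For other $x$, we have $V(x)\ge\frac14$. Let $\rho_t$ denote $\rho$ for $\mu=\pi_t$. By Jensen's inequality,
$$p(\pi_{t+1},x)=\frac1{Z_t}\sum_y\pi_t(y)\,p(y,x)\,e^{\eta_tr_t(y)}\ \ge\ p(\pi_t,x)\,\frac{e^{\eta_t\rho_t(x)}}{Z_t}.$$
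Take logarithms and sum over $t$. By (1) and Lemma 4.3,
$$\sum_{t<T}\eta_t\rho_t(x)\le\log Z+V(x)+\log2\le(1+\Lambda)(1+V(x)).$$
Lemma 4.4 now gives $R(x)\le(C_0+32)(1+\Lambda)(1+V(x))$. Finally, $1+V(x)\le5V(x)$. ∎

*Proof of Theorem 4.1.* Inequality (8) follows from Lemma 4.3, (5), and $\psi(\beta)\ge\psi(1)>0.46$.

If $W_T>1/144$, then $U(\pi_T)>1/(72\beta)$, so the distortion is at most $72\beta$. Otherwise, Lemma 4.5 and $Z\ge1$ give
$$\mathrm{KL}(\pi_T\|\pi_0)=R(\pi_T)-\log Z\le5(C_0+32)(1+\Lambda)\,\beta U(\pi_T).$$
For $q$ in the benchmark ball, (8) then yields $U(q)\le(160+25(C_0+32))\,\beta U(\pi_T)$. ∎

### A.4 Proof of Theorem 4.6

Let $\mu=\pi_{T-1}$, $r=r^\mu$, and $\pi=\pi_T$. Then $r(\pi)\ge r(q)$ for every $q$ in the ball, including $q=\mu$. Put $\Gamma=\beta/\log\beta$. By (5), it suffices to show $W(q)\lesssim\Gamma V(\pi)$.

Let $J(x)=\mathbb E_{y\sim\mu}(r(x)-r(y))_+$. For $s\ge0$, the inequality $e^s-1\ge s$ gives $s\le(s+2)\psi(s)$. We bound reward gaps below $\sqrt\beta$ by this inequality and (9). Larger gaps are at most $\beta$, and Lemma B.2 bounds their mass. Thus
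$$J(x)\le(\sqrt\beta+2)\,G(x,\mu)+\beta\,\mu\{y:r(y)\le r(x)-\sqrt\beta\}\ \lesssim\ \Gamma V(x).$$

**(i) When $W(\mu)\le\frac12$.** Since $\mathbb E_\mu\psi(r)\le\frac12$ and $\psi(2)>\frac34$, we have $\mu\{r\le2\}\ge\frac13$. If $r(x)\ge4$, this gives $r(x)\le6J(x)$. If $r(x)<4$, then $r(x)\le6\psi(r(x))\le12G(x,\mu)\le6V(x)$. So $r\lesssim\Gamma V$ pointwise, and
$$W(q)\le G(q,\mu)+G(\mu,\mu)\le\tfrac12\big(r(q)+r(\mu)\big)\le r(\pi)\lesssim\Gamma V(\pi).$$

**(ii) When $W(\mu)>\frac12$.** By $s_+\ge2\psi(s)$ and (9),
$$\mathbb E_{y\sim\mu}(r(y)-r(x))_+\ge2\big(W(\mu)-G(x,\mu)\big)\ge1-V(x).$$
Hence $0\le r(\pi)-r(\mu)\le J(\pi)+V(\pi)-1$. It follows that $W(q)\le1\lesssim\Gamma V(\pi)$. ∎

## B Non-expansiveness for Most Users

Fix $\mu$ and $r=r^\mu$. For a level $h$, let $S_h=\{x:r(x)>h\}$ and $F(h)=1-\mu(S_h)$. For $w\in\mathbb R^A$, define the rate at which $S_h$ loses to its complement,
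$$c_w(h)=\sum_{y\notin S_h}\sum_{z\in S_h}\mu(y)\mu(z)\,\sigma(w(y)-w(z)).$$
Since $\sigma(s)+\sigma(-s)=1$,
$$\sum_{z\in S_h}\mu(z)\sum_{y\in A}\mu(y)\,\sigma(w(y)-w(z))=\tfrac12\mu(S_h)^2+c_w(h).\tag{14}$$
Summing (2) over $S_h$ with weights $\mu$ therefore gives
$$\mathbb E_u\,c_v(h)=c_r(h)\qquad\text{for every }h.\tag{15}$$

**Lemma B.1.** *Let $h_0<h_1$ with $F(h_0)>0$. Put $D=h_1-h_0$ and $s=\mu(S_{h_1})$. For all $b\ge1$ and $\gamma>0$,*
$$\mathbb P_u\Big[\mu\{z\in S_{h_1}:v(z)\le b\}\ge2\gamma\Big]\ \le\ \frac{440\,bs}{\gamma D}+\frac{c_r(h_1)}{\gamma^2}.$$

*Proof.* We may assume $2\gamma\le s$, since otherwise the event is empty. We may then assume $D\ge8b$, since otherwise the bound exceeds $1$.

Call a user *flat* if $\mu\{v>b\}\le s-\gamma$. Consider a user in the event who is not flat. This user has $v>b$ on mass at least $\gamma$ outside $S_{h_1}$, and $v\le b$ on mass at least $2\gamma$ inside it. Hence $c_v(h_1)\ge\gamma^2$. By (15) and Markov's inequality, such users have probability at most $c_r(h_1)/\gamma^2$.

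It remains to show that every flat user satisfies
$$\int_{h_0}^{h_1}\frac{c_v(h)}{c_r(h)}\,dh\ \ge\ \frac{\gamma D^2}{440\,bs}.\tag{16}$$
Indeed, $c_r>0$ on this interval, and the integral has mean $D$ by (15). Markov's inequality then gives the first term. Fix a flat user.

**Step 1: Sorting.** Let $r^\uparrow$ and $v^\uparrow$ be the nondecreasing, left-continuous quantile functions of $r$ and $v$ under $\mu$. Then $r^\uparrow(\xi)\le h$ exactly when $\xi\le F(h)$. Flatness says that $v^\uparrow\le b$ on $Q=(0,1-s+\gamma]$.

For $w=v$, the inner sum in (14) decreases with $v(z)$. So the left side of (14) does not increase if we replace $S_h$ by the set of equal mass on which $v$ is largest, splitting an alternative if necessary. The identity also holds for that set. As $\sigma(d)\ge e^d/2$ for $d\le0$,
$$c_v(h)\ \ge\ \frac12\int_0^{F(h)}\!\!\int_{F(h)}^1e^{v^\uparrow(\xi)-v^\uparrow(\zeta)}\,d\zeta\,d\xi.\tag{17}$$

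**Step 2: The sorted utility grows slowly around half of the levels.** Define a nondecreasing step function $\phi:\mathbb R\to[0,b]$ by
$$\phi(h)=\begin{cases}0&h<h_0,\\ v^\uparrow(F(h))&h_0\le h<h_1,\\ b&h\ge h_1.\end{cases}$$
Let $\tilde r$ be $r$ clipped to $[h_0,h_1]$, with quantile function $\tilde r^\uparrow$. For $\xi\in Q$ and $h'=\tilde r^\uparrow(\xi)$,
$$\phi(h'-)\le v^\uparrow(\xi)\le\phi(h').\tag{18}$$
The upper bound holds because either $h'=h_1$ or $\xi\le F(h')$. The lower bound holds because $v\ge0$, and $F(h'')<\xi$ whenever $h_0\le h''<h'$.

Let $\lambda=4b/D\le\frac12$. Call $h\in(h_0,h_1)$ *regular* if $|\phi(h')-\phi(h)|\le\lambda|h'-h|$ for all real $h'$. We use the rising sun inequality (Riesz, 1932): for nondecreasing $\phi$ with values in $[0,b]$, the set of $h$ with $\phi(h')-\phi(h)>\lambda(h'-h)$ for some $h'>h$ has measure at most $b/\lambda$. Applied on both sides, it shows that the regular levels have measure at least $D-2b/\lambda=D/2$. For regular $h$, (18) gives
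$$|v^\uparrow(\xi)-\phi(h)|\le\lambda\,|\tilde r^\uparrow(\xi)-h|\qquad\text{for all }\xi\in Q.\tag{19}$$

**Step 3: Comparing $c_v$ with $c_r$.** For $\kappa\in\{\lambda,1\}$, set
$$X_\kappa(h)=\sum_{y\notin S_h}\mu(y)e^{-\kappa|\tilde r(y)-h|},\qquad Y_\kappa(h)=\sum_{z\in S_h}\mu(z)e^{-\kappa|\tilde r(z)-h|},\qquad N_\kappa=X_\kappa+Y_\kappa.$$
Let $h$ be regular. Since $\sigma(d)\le e^d$ and clipping shrinks gaps, $c_r(h)\le X_1Y_1$. Next, restrict (17) to $\zeta\in Q$ and apply (19). The restriction affects only the top mass $s$, on which $\tilde r^\uparrow=h_1$, and it keeps a fraction $\gamma/s$ of that mass. Thus $c_v(h)\ge\frac\gamma{2s}X_\lambda Y_\lambda$.

The ratios $X_1/X_\lambda$ and $Y_1/Y_\lambda$ are at most $1$. Their product is therefore at most the smaller of the two, which is at most $N_1/N_\lambda$. Hence, at regular levels,
$$\frac{c_r(h)}{c_v(h)}\le\frac{2s}\gamma\cdot\frac{N_1(h)}{N_\lambda(h)}.\tag{20}$$

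**Step 4: Integrating.** The triangle inequality gives $N_\lambda(h)\ge e^{-\lambda|\tilde r(y)-h|}N_\lambda(\tilde r(y))$ for every $y$. Therefore
$$\int_{\mathbb R}\frac{N_1(h)}{N_\lambda(h)}\,dh\le\frac2{1-\lambda}\sum_y\frac{\mu(y)}{N_\lambda(\tilde r(y))}.$$
Partition $[h_0,h_1]$ into $\lceil\lambda D\rceil\le5b$ intervals of length at most $1/\lambda$. If $\tilde r(y)$ lies in such an interval $I$, then $N_\lambda(\tilde r(y))\ge e^{-1}\mu\{\tilde r\in I\}$. Each interval thus contributes at most $e$ to the sum, and the integral is at most $20eb\le55b$.

By (20) and the Cauchy–Schwarz inequality on the regular levels,
$$\Big(\frac D2\Big)^2\le\frac{110\,bs}\gamma\int_{h_0}^{h_1}\frac{c_v(h)}{c_r(h)}\,dh.$$
This is (16). ∎

Both applications of Lemma B.1 need a level $h_1$ at which $c_r$ is small. To find one, define
$$L(h)=\mathbb E_{y\sim\mu}\,\sigma(r(y)-h),\qquad g_-(h)=\sum_{y\notin S_h}\mu(y)\sigma(r(y)-h),\qquad g_+(h)=\sum_{z\in S_h}\mu(z)\sigma(h-r(z)).$$
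By (2), $L(r(x))=p(\mu,x)$. Monotonicity of $\sigma$ and the bound $\sigma'(d)\ge\frac12\sigma(-|d|)$ give
$$g_-+g_+\le-2L',\qquad c_r(h)\le\min\{\mu(S_h)\,g_-(h),\ F(h)\,g_+(h)\}.\tag{21}$$

### B.1 Proof of Lemma 4.4

Let $\theta=r(x)$ and assume $\theta\ge C_0(1+V(x))$. We show that $\rho(x)\ge\theta/32$. This is immediate if $F(\theta/4)=0$, so assume $F(\theta/4)>0$. Put $b=4(1+V(x))$ and $\varepsilon=b/\theta\le4/C_0$.

By (21) and (1),
$$\int_{\theta/2}^\theta\frac{g_-(h)}{L(h)}\,dh\le2\log\frac{L(\theta/2)}{L(\theta)}\le2(V(x)+\log2)<\frac{\varepsilon\theta}2.$$
So some $h_1\in[\theta/2,\theta]$ has $g_-(h_1)\le\varepsilon L(h_1)$. With $s=\mu(S_{h_1})$, we get
$$s\ge L(h_1)-g_-(h_1)\ge\tfrac12L(h_1)\ge\tfrac12p(\mu,x),\qquad c_r(h_1)\le s\,g_-(h_1)\le2\varepsilon s^2.$$

Apply Lemma B.1 with $h_0=\theta/4$ and $\gamma=s/4$. Its event has probability at most $7040\varepsilon+32\varepsilon<\frac14$. Also, $\mathbb P[v(x)>b]\le\frac14$ by Markov's inequality. So at least half of the users have both $v(x)\le b$ and $v>b$ on at least half of the mass of $S_{h_1}$. Hence
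$$\sum_{z\in S_{h_1}}\mu(z)\,p(z,x)\ \ge\ \frac12\cdot\frac s2\cdot\frac12\ \ge\ \frac{p(\mu,x)}{16}.$$
Rewards are nonnegative and exceed $\theta/2$ on $S_{h_1}$. Thus $\rho(x)\ge\theta/32$. ∎

### B.2 Overrating Within One Round

**Lemma B.2.** *For every $x$ and all $\theta$ above an absolute constant,*
$$\mu\{y:r(y)\le r(x)-\theta\}\lesssim V(x)/\log\theta.$$

*Proof.* Write $a=V(x)$ and $h_0=r(x)-\theta$, so the left side is $F(h_0)$. We may assume $F(h_0)>0$, which implies $h_0\ge0$. We may also assume $a\le\frac18\log\theta$.

By (21) and (9),
$$\int_0^{r(x)}g_+(h)\,dh\le2\big(L(0)-L(r(x))\big)=G(x,\mu)\le a/2.$$
So some $h_1\in[h_0+\theta/3,\,h_0+2\theta/3]$ has $g_+(h_1)\le2a/\theta$, and hence $c_r(h_1)\le2aF(h_1)/\theta$.

Let $\omega=\sum_{z\in S_{h_1}}\mu(z)p(x,z)$. By (2) and (1),
$$F(h_1)\,\sigma(\theta/3)\le p(x,\mu)\le F(h_1)\,\sigma(a)+\omega.$$
For large $\theta$, we have $\sigma(\theta/3)-\sigma(a)\ge\frac12e^{-a}-e^{-\theta/3}\ge\frac14e^{-a}$. Thus $F(h_0)\le F(h_1)\le4e^a\omega$, and it remains to bound $\omega$.

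**(i) When $a\le1$.** Let $b=\frac12\log\theta$. A user with $v(x)\le b$ satisfies $\sigma(v(x)-v(z))\le e^b\sigma(v(y)-v(z))$ for all $y$ and $z$. Average this over $y\notin S_{h_1}$, and bound the probability of the other users by Markov's inequality. This gives
$$\omega\le\frac ab+e^b\,\frac{c_r(h_1)}{F(h_1)}\le\frac{2a}{\log\theta}+\frac{2a}{\sqrt\theta}\lesssim\frac a{\log\theta}.$$

**(ii) When $a>1$.** Apply Lemma B.1 with $b=\theta^{1/4}$ and $\gamma=1/b$. A user outside its event who has $v(x)\le b/2$ contributes at most $2\gamma+e^{-b/2}$ to $\omega$. Hence
$$\omega\le2\gamma+e^{-b/2}+\frac{2a}b+\frac{1320\,b}{\gamma\theta}+\frac{2a}{\gamma^2\theta}\lesssim a\,\theta^{-1/4}.$$
Since $e^a\le\theta^{1/8}$, we conclude that $F(h_0)\lesssim a\,\theta^{-1/8}\lesssim a/\log\theta$. ∎

## C Proof of the Lower Bound for a Fixed Reference

We prove Theorem 5.1. Throughout, $\beta$ is large and $\ell=\log(4\beta^2)$.

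**The instance.** The two random utilities below are independent.

| $j$ | $v(j)=\beta u(j)$ | Price $d_j$ |
|---|---|---|
| 0 | $0$ | $0$ |
| 1 | $\beta$ | $1$ |
| 2 (decoy) | $\beta$ with probability $1/\beta$, otherwise $\ell$ | $1/4$ |
| 3 | $4$ | $8/\beta$ |
| 4 | $\beta$ with probability $1/2$, otherwise $0$ | $8/\beta$ |

Note that $V(2)\le\ell+1$. As in Oko et al. (2026, Theorem 5.1), exponentially small reference masses control the KL cost of each alternative. For a large $K$, set $\pi_0(j)=e^{-Kd_j}$ for $j\ge1$, give the remaining mass to $0$, and let $\tau=K/\beta$. The entropy of a policy is at most $\log5$, so
$$\Big|\tfrac1K\mathrm{KL}(\pi\|\pi_0)-\sum_jd_j\pi(j)\Big|\le\frac2K\qquad\text{for all }\pi.\tag{22}$$

For $j\ge1$, let $\nu_j$ put mass $1/(\beta d_j)$ on $j$ and the rest on $0$. These masses are $\frac1\beta,\frac4\beta,\frac18,\frac18$. Let $\nu_0$ be the point mass at $0$.

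Every fitted reward has $r(0)=0$ by (9), and hence lies in $[0,\beta]^5$. Call $Y_j=r(j)/d_j$ the *yield* of $j\ge1$. Suppose that $Y_j$ exceeds all other yields by at least $1$. By (22), a reward maximizer $\pi$ in the ball satisfies
$$\sum_{i\ge1}d_i\pi(i)\le\frac1\beta+\frac2K,\qquad\sum_{i\ge1}Y_i\,d_i\pi(i)\ge Y_j\Big(\frac1\beta-\frac2K\Big).$$
Thus $\sum_{i\ne j}d_i\pi(i)\le4Y_j/K$, and $\pi$ is within $O_\beta(1/K)$ of $\nu_j$. Since $\pi$ keeps mass on $0$, the KL constraint binds. So $\pi$ is an exponential tilt of $\pi_0$ and has full support.

**Rewards at the limiting policies.** Let $\mu\in\{\nu_0,\nu_1,\nu_2,\nu_3\}$, and let $r\in[0,\beta]^5$ be any solution of (2) with $r(0)=0$. In every case,
$$\tfrac78\,\sigma(r(4))\le p(4,\mu)\le\tfrac34,$$
so $r(4)\le\log6$ and $Y_4<\beta/4$. If $\mu\ne\nu_2$, utilities on the support of $\mu$ are deterministic. Equation (2) at $x=0$ then gives $r=v$ on the support. The equations at $x=1,3$ give $r(1)=\beta$ and $r(3)=4$, so $Y_1=\beta$ and $Y_3=\beta/2$.

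**(i) When $\mu=\nu_0$ or $\mu=\nu_3$.** By (1) and (2), $\frac12e^{-\ell-1}\le p(\mu,2)\le e^{4-r(2)}$. Thus $Y_2=O(\log\beta)$, and alternative 1 has the largest yield.

**(ii) When $\mu=\nu_1$.** Equation (2) at $x=2$ gives
$$1-\frac1\beta+\frac{e^{r(2)-\beta}}\beta\ \ge\ p(2,\mu)\ \ge\ \Big(1-\frac1\beta\Big)\sigma(\ell)+\frac1{2\beta^2}\ \ge\ 1-\frac1\beta+\frac1{4\beta^2}.$$
Thus $r(2)\ge\beta-\log(4\beta)$, so $Y_2>2\beta$. Alternative 2 has the largest yield.

**(iii) When $\mu=\nu_2$.** Equation (2) at $x=0$ gives $\sigma(-r(2))=p(0,2)$, so $r(2)\le\ell+1$ by (1). Next, $2/\beta^2\le p(\mu,1)\le e^{\ell+1-r(1)}$. Hence $Y_1$ and $Y_2$ are both $O(\log\beta)$. Finally,
$$\sigma(r(3))\ge p(3,\mu)\ge(1-4/\beta)\,\sigma(4)>\sigma(3).$$
So $Y_3>3\beta/8$, and alternative 3 has the largest yield.

**The cycle.** In each case, the largest yield leads by $\Omega(\beta)$. As a full-support $\mu$ tends to $\nu_i$, every limit point of $r^\mu$ solves (2) for $\nu_i$. By compactness, there is $\varepsilon>0$, independent of $K$, such that the same alternative leads by at least $1$ whenever $\mu$ is within $\varepsilon$ of $\nu_i$.

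For large $K$, the base model is within $\varepsilon$ of $\nu_0$, and the error $O_\beta(1/K)$ above is less than $\varepsilon$. By induction, $\pi_1,\pi_2,\pi_3,\pi_4,\dots$ stay within $O_\beta(1/K)$ of $\nu_1,\nu_2,\nu_3,\nu_1,\dots$, uniformly over rounds.

We have $U(\nu_2)\le4(\ell+1)/\beta^2$ and $U(\nu_4)=1/16$. By (22), the ball contains a policy within $O_\beta(1/K)$ of $\nu_4$. For one sufficiently large $K$ and every $T\equiv2\pmod3$, we conclude that
$$\mathsf{Dist}(\pi_T)\ \ge\ \frac{\beta^2}{65\,(1+\log(4\beta^2))}.\qquad∎$$
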